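# Point Probe Decision Trees for Concept Classes: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In model-based recognition one must find the class of an unknown shape drawn from a known library, here by asking whether chosen points lie in the shape. Arkin, Goodrich, Mitchell, Mount, Piatko and Skiena stated that, for any $k$ polygons whose classes can be told apart, a decision tree with height within a factor $4\lg k$ of optimal can be built in polynomial time. We prove this, with factor $2\lg k$, by one short counting argument. The strategy is Moshkov's, and a slightly better constant is already known for it; our contribution is a simpler analysis. We also show that a change of strategy is necessary. The "double-greedy" strategy, for which the bound was originally claimed, can lose a factor $\Omega(\sqrt k)$, however its ties are broken.

## 1 Introduction

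A vision system often needs less than the identity of the object before it. A machine that sorts mail must read a digit as a "7", but it has no use for the typeface. In such a task the library of *models* is divided into *color classes*, and only the color of the model in the scene is wanted.

Arkin et al. [1] considered the case in which the models are polygons in fixed position, exactly one is present, and the scene is examined one point at a time. A plan for choosing the points is a binary decision tree, whose height is the worst-case number of probes. Minimizing the height is NP-hard, and their main theorem is a logarithmic approximation.

In this paper we prove that theorem by running a greedy tree and an optimal tree side by side. In the time the optimal tree needs to finish, the greedy tree does at least half of its remaining work.

### Main Results

Let $S$ be a set of $k$ simple polygons in two or more color classes, where polygons of different colors are distinct. Let $h^*$ be the minimum height of a decision tree for $S$.

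- A decision tree of height $h_g\le 2h^*\lg k$ can be built in polynomial time, whether or not the arrangement of $S$ is degenerate. This implies the $4\lg k$ guarantee in the introduction of [1].
- If the arrangement $A(S)$ is non-degenerate and has been constructed, the same tree can be built in $O(h_g|A(S)|)$ time.
- There are sets of convex polygons of two colors for which $h^*=1$, while every double-greedy tree has height at least $2\sqrt{k+1}-3$. Thus Theorem 3.2 of [1], which asserts the $4\lg k$ guarantee for that particular strategy, is false as stated.

The proof of the first result is Section 2, and it uses nothing from the later sections.

### Motivation

When all colors differ, progress can be measured by counting the surviving models. With color classes this fails, since a probe may discard many models and reveal almost nothing about the color. The response in [1] is to alternate between two measures of progress, and the error there lies in the treatment of the second. We would like an argument with one measure, short enough to check at a glance.

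### Relation with previous work

The closest earlier work is that of Moshkov [5, 6]. He measures progress by the number of differently colored pairs, and the greedy rule below and its logarithmic guarantee are his. The same pairs appear in the work of Golovin, Krause and Ray [3] on expected cost.

The simplest published analysis that we know is in Section 3 of Saettler, Laber and Cicalese [8]; Nan, Wang and Saligrama [7] give a similar one. It has two stages. First, an adversarial walk in the optimal tree and a supermodularity inequality show that each greedy probe removes a $1/h^*$ fraction of the pairs. Second, an induction over subinstances and a harmonic-sum estimate turn this into a bound on the height. Guillory and Bilmes [4] prove a corresponding one-probe bound for general submodular objectives. Szyfelbein [9] recently gave a simple $3.65\lg k$ approximation through maximum coverage, for the case in which all colors differ.

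We keep the adversarial walk, but let it follow a whole stretch of the greedy tree at once. It then shows directly that the number of pairs is halved. This removes both the one-probe bound and the analytic estimate that follows it, which the proofs in [4, 7, 8] use even for unit costs. All that remains of supermodularity is the inclusion of a node's set in those of its ancestors.

Comparing the $j$th greedy choice with the $j$th optimal choice is an old idea. It underlies the factor-$1/2$ analysis of greedy maximization by Fisher, Nemhauser and Wolsey [2], of which Tang [10] has a worst-case adaptive version. Counting halvings along a longest path is also the plan of [1].

The simplification is in the analysis only, and it has a price. The proof in [8] allows unequal probe costs, which we do not treat, and gives the better factor $2\ln k\approx1.39\lg k$.

### Definitions and Notation

Let $S$ be a set of $k$ closed simple polygons with $n$ vertices in all, partitioned into $c\ge2$ nonempty color classes. We assume that models of different colors differ as point sets, since otherwise no decision tree exists.

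A *probe* is a point $P$. It splits any $T\subseteq S$ into the set $\mathrm{hit}_P(T)$ of models containing $P$ and the remainder $\mathrm{miss}_P(T)$. The answer "Hit" *rules out* the models that do not contain $P$, and the answer "Miss" rules out those that do.

We name the nodes of a *decision tree* by sets of models. The root is $S$. An internal node $T$ carries a probe $P$ and has children $\mathrm{hit}_P(T)$ and $\mathrm{miss}_P(T)$. No leaf contains two colors.

The *arrangement* $A(S)$ is the subdivision of the plane by the boundaries of the models. Its number of faces (vertices, edges and cells) is $|A(S)|=O(n^2)$, and all points of a face hit the same models. The distinct probes can therefore be listed in polynomial time. The arrangement is *degenerate* if two polygon edges overlap in a segment.

## 2 The General Case

### 2.1 The Framework

A *conflict* of $T\subseteq S$ is an unordered pair of differently colored models of $T$. Let $w(T)$ be the number of conflicts of $T$. An answer to a probe *resolves* a conflict if it rules out one or both of its models.

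Thus the answer that leads from a node $T$ to its child $T'$ resolves exactly $w(T)-w(T')$ conflicts of $T$. The answers on any path from the root to a leaf together resolve every conflict of $S$, since both models of an unresolved conflict would lie in the leaf.

### 2.2 The "Pair-Greedy" Strategy

A node without conflicts becomes a leaf. At any other node $T$, the *pair-greedy* strategy chooses the probe whose worse answer resolves the most conflicts of $T$. That is, it maximizes
$$\min\bigl(w(T)-w(\mathrm{hit}_P(T)),\; w(T)-w(\mathrm{miss}_P(T))\bigr),$$
breaking ties arbitrarily.

Some probe separates the two models of a conflict, so this maximum is positive. Both children are therefore nonempty, and the tree has at most $k-1$ internal nodes. Trying every face of $A(S)$ at each of them takes polynomial time.

**Theorem 2.1** *For any $S$ as above, degenerate or not, the height $h_g$ of the pair-greedy tree satisfies*
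$$h_g\le 2h^*\lg k .$$

*Proof.* We show below that descending $h^*$ levels in the greedy tree at least halves $w$. A deepest internal node has depth $h_g-1$ and has at least one conflict. Hence $q=\lfloor (h_g-1)/h^*\rfloor$ satisfies $2^q\le w(S)<k^2/2$, and so $h_g\le(q+1)h^*\le 2h^*\lg k$. □

It remains to establish the halving.

**Lemma 2.2** *If a node $U$ lies $h^*$ levels below its ancestor $T$ in the pair-greedy tree, then $w(U)\le w(T)/2$.*

*Proof.* Let $T=T_0,T_1,\dots,T_{h^*}=U$ be the path between them. Walk down an optimal tree from its root, answering the $j$th probe so as to resolve as few conflicts of $T_{j-1}$ as possible. By the greedy choice at $T_{j-1}$, this answer resolves at most $w(T_{j-1})-w(T_j)$ conflicts of $T_{j-1}$, and hence at most that many conflicts of its subset $U$. After at most $h^*$ answers the walk reaches a leaf, and every conflict of $U$ has been resolved. Therefore
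$$w(U)\le\sum_{j=1}^{h^*}\bigl(w(T_{j-1})-w(T_j)\bigr)=w(T)-w(U).\qquad\square$$

## 3 The Non-Degenerate Case

For non-degenerate arrangements, Theorem 2.4 of [1] obtains the factor $2\lg k$ by a separate construction based on stabbing sets. After building the arrangement, it spends $O(hc|A(S)|)$ time on a tree of height $h$. Theorem 2.1 already gives this factor, and we now check that nothing is lost in the time bound.

**Theorem 3.1** *Suppose that $A(S)$ is non-degenerate and is given as a planar subdivision, with each edge labeled by the model it bounds. Then the pair-greedy tree can be built in $O(h_g|A(S)|)$ time.*

*Proof.* We build one level at a time, keeping the models of each node sorted by color. The nodes of a level are disjoint, so each model belongs to at most one of them.

Move a probe $P$ through the arrangement, starting in the unbounded cell. For each node $T$ of the level, and for each of $\mathrm{hit}_P(T)$ and $\mathrm{miss}_P(T)$, maintain the size, the number of conflicts, and the number of models of each color present in $T$. Initialization takes $O(k)$ time, and $k\le|A(S)|$. When a model enters or leaves a set, the number of conflicts changes by the number of differently colored models in that set. Each such update takes constant time.

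Traverse the cells depth-first, making one detour to each edge and each vertex from an incident cell. Crossing or visiting an edge moves at most one model, and visiting a vertex moves at most as many models as its degree. There are thus $O(|A(S)|)$ updates in all. On arriving at a face, compare the score of each node just updated with its best score so far; the other scores are unchanged. One traversal therefore finds a best probe for every node of the level. □

## 4 The "Double-Greedy" Strategy

The strategy of [1, Section 3.2] chooses probes in rounds of two.

1. The first probe maximizes the smaller of the numbers of surviving models ruled out by its two answers.
2. Let $i$ be the color that lost the most models to the answer received. The second probe maximizes the same quantity, counting only models whose color is not $i$.

**Theorem 4.1** *For every $m\ge2$ there is a set of $k=m(m+2)$ distinct convex polygons of two colors, in a degenerate arrangement, such that $h^*=1$ and every double-greedy tree has height at least $2m-1=2\sqrt{k+1}-3$.*

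*Proof.* Take a set $R$ of $m$ red models, and $m$ disjoint *blocks* of $m+1$ blue models each. Let $F_1,\dots,F_r$ be the list consisting of $R$, the blocks, and all singletons.

We realize these sets as probes by the device in [1, Theorem 3.1]. Let $u_1,v_1,\dots,u_r,v_r$ be the vertices of a regular $2r$-gon in order, and put $u_{r+1}=u_1$. Let $M$ be the convex hull of the $u_j$, and let $\Delta_j$ be the triangle $u_jv_ju_{j+1}$. Model $x$ is the convex polygon
$$M\cup\bigcup_{j\,:\,x\in F_j}\Delta_j .$$
A point of $\Delta_j\setminus M$ hits exactly the models in $F_j$, and any other point hits all models or none. The probe for $R$ determines the color, so $h^*=1$.

Now answer "Miss" to every probe of a double-greedy tree. Suppose that a round begins with $s$ red models and $s$ whole blocks surviving, where $2\le s\le m$. This holds initially with $s=m$.

For the first probe, a surviving block scores $m+1$, and every other probe scores at most $s$. So a block is removed, and $i$ is blue. Both colors survive.

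For the second probe, only red models count. A surviving red singleton scores $\min(1,s-1)=1$. Every other probe, including the one for $R$, hits all or none of the surviving red models and scores $0$. So one red model is removed.

The round has replaced $s$ by $s-1$. After $m-1$ rounds both colors still survive, so the height is at least $2(m-1)+1$. □

**Remark.** For $m=20$ we have $k=440$ and height at least $39$, whereas $4h^*\lg k<36$. The argument in [1] breaks in the first case of its Lemma 3.3. The second probe of a round is treated there as if it maximized the number of models removed outside color $i$, but it maximizes only the smaller of two such numbers. For the probe $R$ these numbers are $0$ and $s$.

## 5 Conclusions

The approximation guarantees of [1], for both degenerate and non-degenerate arrangements, follow from a single fact: any $h^*$ consecutive pair-greedy probes resolve at least half of the remaining conflicts. Geometry enters this argument only in listing the probes, so Theorem 2.1 holds for any explicitly given family of binary tests that distinguishes the colors.

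We leave two questions unanswered:

- Can a factor of $(1+o(1))\ln k$ be achieved in polynomial time for arbitrary color classes?
- Can the factor $h_g$ be removed from the running time in Theorem 3.1, in line with a question raised in [1]?
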